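# Which Connection Times Can Occur in Fair Electricity Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the electricity supply does not cover the total demand, households must take turns. The egalitarian connection time is the largest fraction of the time for which every household can be connected. Baghel, Ravsky and Segal-Halevi proved that with $n$ households it is attained by a $k$-times bin-packing for some $k\le a(n)$, where $a(n)$ is the largest determinant of an $n\times n$ binary matrix. In particular, it is a fraction whose numerator is at most $a(n)$.

We ask which fractions actually occur. We show that, away from $0$ and $1$, the bound on the numerator is almost the only restriction. *Every* fraction $r\in(0,1)$ with numerator at most $a(m)$ is the egalitarian connection time of an instance with at most $m+O(\sqrt m\log^2 m)+1/\min(r,1-r)$ households. Hence, for reduced fractions $p/q$ bounded away from $0$ and $1$, the least number of households is $(2+o(1))\log p/\log\log p$.

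As a consequence, some instances with $n$ households need $k\ge a(n)\cdot 2^{-O(\sqrt n\log^3 n)}$. This matches the upper bound up to a subexponential factor. The lower bound given with that upper bound was $n-1$.

**Keywords:** bin-packing · fair division · electricity distribution · egalitarian connection time · maximal determinant · Smith normal form

## 1 Introduction

Consider a power station with supply $S$ that serves $n$ households with demands $D[1],\dots,D[n]$. A set of households can be connected simultaneously only if its total demand is at most $S$. The station rotates among such sets. Its goal is to maximize the fraction of the time for which the worst-off household is connected. The optimum is called the *egalitarian connection time*.

For example, let the demands be $1,1,1,2$ and let $S=3$. Connect the three small households together for $2/5$ of the time. Then connect each of them with the large household for $1/5$ of the time. Everybody is connected for $3/5$ of the time. No supply is ever wasted, so this is optimal.

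Baghel, Ravsky and Segal-Halevi [3] approach this problem through *$k$-times bin-packing*. Each household is placed in $k$ different bins of capacity $S$, and all bins receive equal time. They prove that some $k\le a(n)$ gives the exact optimum. Here $a(n)$ is the largest determinant of an $n\times n$ matrix with entries in $\{0,1\}$, and it grows as $n^{n/2}2^{-\Theta(n)}$.

### 1.1 The inverse problem

The examples in [3] have connection times such as $2/3$, $(n-1)/n$ and $9/17$. We reverse the direction of the problem:

> Given a fraction $r$, how many households does it take for the egalitarian connection time to be exactly $r$?

Denote this number by $\nu(r)$. The fraction $p/q$ is realized by $q$ households of demand $1$ and supply $p$, but fewer may suffice. The example above realizes $3/5$ with four households, and [3] realizes $9/17$ with six.

In the other direction, the theorem of [3] implies $p\le a(\nu(p/q))$ when $p/q$ is in lowest terms. One might expect only a few special fractions to come close to this bound. Our main result **(Section 6)** says that all fractions bounded away from $0$ and $1$ do.

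**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $r=p/q\in(0,1)$ be in lowest terms, and let $m$ be the least positive integer with $a(m)\ge p$. Then*
$$
\max\Big\{m,\ \frac1{\min(r,1-r)}\Big\}\ \le\ \nu(r)\ \le\ m+C_0\sqrt m\,\log^2(2m)+\frac1{\min(r,1-r)} .
$$
*In particular, if $r$ stays bounded away from $0$ and $1$, then $\nu(r)=(2+o(1))\log p/\log\log p$ as $p\to\infty$.*

### 1.2 The number of copies

Let $K(n)$ be the largest, over all instances with $n$ households, of the least $k$ for which $k$-times bin-packing attains the egalitarian connection time. It is shown in [3] that $n-1\le K(n)\le a(n)$, and the existence of a matching lower bound is left open. Theorem 1 provides one, up to a subexponential factor.

**Corollary 2.** *There is an absolute constant $C_1$ such that the following holds for all large $n$. Every fraction in $[1/3,2/3]$ with numerator at most $a(n)\cdot2^{-C_1\sqrt n\log^3 n}$ is the egalitarian connection time of an instance with $n$ households. Moreover,*
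$$
a(n)\cdot 2^{-C_1\sqrt n\log^3 n}\ \le\ K(n)\ \le\ a(n).
$$

### 1.3 Outline of the construction

A large determinant does not by itself produce large denominators. For example, the inverse of a Hadamard matrix of order $n$ has all its entries equal to $\pm1/n$. We also need one prescribed fraction, and both the demands and the time shares must be nonnegative. The proof handles the arithmetic and the positivity separately.

1. *Arithmetic* **(Section 4)**. We flip a few random entries of a matrix of maximal determinant. With positive probability the determinant stays large and is concentrated in $O(\sqrt m)$ invariant factors. We chain these factors into a linear system whose smallest integer solution is at least as large as the determinant. With $O(\log m)$ further variables, the solution encodes a prescribed ratio.
2. *Positivity* **(Section 5)**. We read the solution as a list of demands. Because the solution is almost as large as Cramer's rule allows, the system cannot be very ill-conditioned. This lets us shift a small amount of load while keeping all connection times equal. Two short lists with geometrically growing demands then complete the instance.

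The construction starts from a matrix of maximal determinant. It is an existence proof, and we make no claim about its running time.

## 2 Related Literature

*Electricity distribution.* Fair load shedding was studied by Oluwasuji, Malik, Zhang and Ramchurn [13]. The $k$-times bin-packing problem and the function $K(n)$ are due to [3], where it is also shown that $K(6)=a(6)=9$. A later paper [2] analyzes First-Fit Decreasing for this problem.

The reciprocal of the connection time is the value of the configuration linear program of bin-packing, with no item repeated in a configuration. The additive gap between this value and the integer optimum was recently shown to be unbounded [14]. Our question concerns the value itself, and we know of no earlier work on which values it can take with $n$ items.

*Ill-conditioned sign matrices.* The closest earlier result is due to Alon and Vu [1], who build on Håstad [9]. For every $n$ they construct a $\pm1$ matrix $B$ whose inverse has an entry of size at least $n^{n/2}2^{-(2+o(1))n}$, with a better constant when $n$ is a power of two. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas [8] use such matrices to build matrix games that require very small probabilities.

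These matrices already give a lower bound on $K(n)$. Change the signs of rows and columns of $B$ so as to maximize the sum $s$ of the entries of $B^{-1}$. Then all row sums and column sums of $B^{-1}$ are nonnegative. Take the row sums as demands, and schedule the rows of $B$ in proportion to the column sums. The connection time is $\frac12+\frac1{2s}$, which gives $K(n)\ge n^{n/2}2^{-(2+o(1))n}$.

This argument yields only particular fractions, all very close to $1/2$. For general $n$, its bound is a factor $2^{(1+o(1))n}$ below Hadamard's upper bound on $a(n)$. Our construction does not use these matrices.

*Other inverse problems.* Chung, Füredi, Garey and Graham [5] study the possible fractional covering numbers of hypergraphs. Fisher [7] constructs graphs whose fractional chromatic numbers have exponentially large denominators. Shah [15] shows that the determinants of $n\times n$ binary matrices cover an interval of $\Omega(2^n/n)$ integers. Chan, Kontorovich and Pak [4] determine, up to a constant factor, the size of the smallest planar graph with a given effective resistance. Their question has the same form as ours.

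*Random integer matrices.* Lemma 5 uses two known ideas. One is Odlyzko's bound on the probability that a random vector lies in a given subspace [12]. The other is to treat all primes at once by following only those that divide the minors exposed so far, as in Nguyen and Paquette [10] and Nguyen and Wood [11].

## 3 Definitions and Notation

### 3.1 Electricity division

An *instance* $(D,S)$ consists of a supply $S>0$ and a list $D$ of demands in $(0,S]$. We write $V(X)$ for the total demand of a set $X$ of households. A schedule can be viewed as a random set $X$ that always satisfies $V(X)\le S$. The *egalitarian connection time* is the maximum of $\min_i\Pr[i\in X]$ over all schedules.

Let $OPT(D_k)$ be the least number of bins in a $k$-times bin-packing of $D$. We use the following result.

**Fact** ([3, Theorem 4.1]). *For every instance with $n$ households there is a positive integer $k\le a(n)$ such that $k/OPT(D_k)$ equals the egalitarian connection time.*

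If that time is $p/q$ in lowest terms, then every $k$ that attains it is a multiple of $p$.

The function $a$ is nondecreasing. Expanding along a row gives $a(n)\le n\cdot a(n-1)$. Since $a(3)=2$, block-diagonal matrices give $a(n+3)\ge2a(n)$. By Hadamard's inequality and the lower bound of [6], $\log a(n)=\frac12n\log n+O(n)$. Logarithms are to base $2$, except for $\ln$.

### 3.2 Perfect instances

A random set of households is *uniform* if all households belong to it with the same probability. That probability is then $\mathbb E\,V(X)/V(D)$. A mixture of uniform random sets is uniform.

An instance is *perfect* if it has a uniform random set $X$ such that $V(X)=S$ always. Its *ratio* is $S/V(D)$. During the construction we allow demands equal to zero. Deleting them preserves both perfection and the ratio.

**Lemma 3.** *Suppose that a perfect instance has $n$ households and ratio $r\in(0,1)$. Then its egalitarian connection time is $r$. Moreover, there are perfect instances*

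1. *with $n$ households and ratio $1-r$;*
2. *with $n+1$ households and ratio $r'$, where $1/r'=1/r+1$;*
3. *with $n+1$ households and ratio $r$.*

*Proof.* The set $X$ connects every household with probability $r$. A schedule that does better would have expected load greater than $r\cdot V(D)=S$, which is impossible.

For (1), use the supply $V(D)-S$ and the complement of $X$. For (2), add a household of demand $S$. Connect it alone with probability $r/(1+r)$, and use $X$ otherwise. For (3), split one household into two halves that are always connected together. ∎

For example, start from two unit demands and supply $1$. Alternating (2) and (1) leads to the demands $1,1,1,2,3,5$ with supply $5$, so $\nu(5/13)\le6$.

Next we give a short list that is perfect for many different supplies. Let $F_t$ consist of twelve households of each of the demands $1,2,4,\dots,2^{t-1}$. Its total demand is $12M$, where $M=2^t-1$.

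**Lemma 4.** *For every integer $J\in[3M,9M]$, the instance $(F_t,J)$ is perfect.*

*Proof.* Put $\alpha=J/M\in[3,9]$. For $0\le i\le t$, round $\alpha(2^t-2^i)$ randomly, without bias, to an adjacent multiple $J_i$ of $2^i$. Then $J_0=J$ and $J_t=0$.

For $i<t$, the integer $n_i=(J_i-J_{i+1})/2^i$ has mean $\alpha$ and differs from $\alpha$ by less than $3$. Hence $0\le n_i\le12$. Connect $n_i$ of the households of demand $2^i$, chosen uniformly at random. The load is $\sum_i2^in_i=J$, and every household is connected with probability $\alpha/12$. ∎

## 4 Linear Systems with Large Solutions

### 4.1 A matrix with few invariant factors

**Lemma 5.** *For all large $m$ there is an $m\times m$ binary matrix $A$ with*
$$
\det A\ \ge\ \tfrac12\,m^{-9\sqrt m}\,a(m)
$$
*whose rank modulo every prime is at least $m-2\lceil2\sqrt m\rceil$.*

*Proof.* Put
$$
u=\lceil2\sqrt m\rceil,\qquad \varepsilon=\frac{3\ln m}{\sqrt m},\qquad \beta=e^{-3\varepsilon m}=m^{-9\sqrt m}.
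$$
Let $A_0$ be a binary matrix of determinant $a(m)$. Obtain $A$ by flipping each entry of $A_0$ independently with probability $\varepsilon$.

*The determinant.* Let $A_i$ be $A_0$ with row $i$ replaced by the all-ones row. Each row of $\mathbb EA$ is $1-2\varepsilon$ times the corresponding row of $A_0$, plus $\varepsilon$ times the all-ones row. By independence and multilinearity,
$$
\mathbb E\det A=\det\mathbb EA=(1-2\varepsilon)^m a(m)+\varepsilon(1-2\varepsilon)^{m-1}\sum_{i=1}^m\det A_i .
$$
The difference $\det A_i-\det A_0$ is the determinant of $A_0$ with row $i$ complemented. It is therefore at least $-a(m)$, so $\det A_i\ge0$.

Thus $\mathbb E\det A\ge(1-2\varepsilon)^ma(m)\ge\beta a(m)$ for large $m$. Since $\det A\le a(m)$ always,
$$
\Pr\big[\det A\ge\beta a(m)/2\big]\ \ge\ \beta/2. \tag{1}
$$

*The ranks.* For a prime $\ell$, call a row *$\ell$-dependent* if, modulo $\ell$, it lies in the span of the earlier rows. The rank of $A$ modulo $\ell$ is $m$ minus the number of such rows.

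Fix $j\le m-u$ and condition on the first $j-1$ rows. Their span has codimension at least $u$. On that span, some $u$ coordinates are determined by the others. Hence row $j$ is $\ell$-dependent with conditional probability at most $(1-\varepsilon)^u$.

Suppose that $\det A\ne0$ and that, for some prime $\ell$, more than $2u$ rows are $\ell$-dependent. Let $i$ be the first of them. Then $\ell$ divides all $i\times i$ minors of the first $i$ rows. These minors are not all zero, and they are at most $m!$ in absolute value. So the first $i$ rows determine a set of at most $m^2$ candidates for $\ell$. In addition, at least $u$ rows with indices in $(i,m-u]$ are $\ell$-dependent.

We sum over $i$ and condition on the first $i$ rows. We then sum over the candidate primes and the choices of $u$ later rows. Since $u^2\ge4m$, the probability of the supposed event is at most
$$
m\cdot m^2\cdot m^u\cdot e^{-\varepsilon u^2}\ \le\ m^{u+3}e^{-4\varepsilon m}\ =\ \beta\, m^{u+3-3\sqrt m}\ <\ \beta/2
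$$
for large $m$. Together with (1), this proves the lemma. ∎

### 4.2 Simple systems

A *simple system* has $m\ge1$ *main* variables $w_1,\dots,w_m$ and $G\ge1$ *auxiliary* variables $z_j$. Writing $N=m+G$, it consists of $N-1$ linearly independent homogeneous linear equations such that:

- the coefficients of the main variables lie in $\{0,1\}$;
- the coefficients of the auxiliary variables lie in $\{0,\pm1,\pm2\}$.

Its solutions form a line. We fix an integer vector $x=(w,z)$ on this line whose entries have greatest common divisor $1$, and call it *the solution*. The *height* of the system is $H=\|x\|_\infty$.

The *list* of the system has one household of demand $|w_i|$ for each $i$, four households of demand $|z_j|$ for each $j$, and one household of demand $|\sum_iw_i|$. Its total demand is
$$
W=\sum_i|w_i|+\Big|\sum_iw_i\Big|+4\sum_j|z_j| .
$$
For example, the equations $w_1-2z_1=0$ and $w_1+z_1-z_2=0$ have the solution $(2,1,3)$, so $H=3$ and $W=20$.

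We often *define* a new auxiliary variable as a combination of existing variables with the permitted coefficients. This adds one variable and one equation. The system stays simple, and its solution gains one integer entry.

**Lemma 6.** *For all large $m$ there is a simple system with $m$ main variables, $O(\sqrt m\log m)$ auxiliary variables, and height at least $\frac12m^{-9\sqrt m}a(m)$, in whose solution all main variables are even.*

*Proof.* Take $A$ from Lemma 5, and put $g=2\lceil2\sqrt m\rceil$. Write its Smith normal form as $PAQ=\operatorname{diag}(e_1,\dots,e_m)$. Here $P$ and $Q$ are unimodular, the $e_i$ are positive, and we order them so that $e_{i+1}$ divides $e_i$.

A prime factor of $e_{g+1}$ would give rank less than $m-g$. Hence $e_{g+1}=\dots=e_m=1$, and $e_1\cdots e_g=\det A$.

For $i,j\le g$, let $b_j$ be column $j$ of $P^{-1}$, and let $c_i$ be row $i$ of $Q^{-1}$. Then $e_jA^{-1}b_j$ is an integer vector, and
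$$
c_iA^{-1}b_j=\frac{\delta_{ij}}{e_i}+n_{ij} \tag{2}
$$
with integers $n_{ij}$, which at this point are zero.

Both properties survive, with new integers $n_{ij}$, if we add integer combinations of columns of $A$ to $b_j$, or of rows of $A$ to $c_i$. We may therefore assume that $A^{-1}b_j$ and $c_iA^{-1}$ lie in $[0,1)^m$. The entries of $b_j$ and $c_i$ then lie in $\{0,\dots,m\}$, and $|n_{ij}|\le m^2$.

Consider the following $m+g$ equations in $w\in\mathbb R^m$ and $z_0,\dots,z_g$:
$$
Aw=2\sum_{j=1}^g z_jb_j,\qquad\quad c_iw=2z_{i-1}+2\sum_{j=1}^g n_{ij}z_j\quad(1\le i\le g). \tag{3}
$$
The first group says that $w=2\sum_jz_jA^{-1}b_j$. Given this, (2) turns the second group into $z_i=e_iz_{i-1}$. So the solutions form a line. The solution with $z_0=1$ has $z_j=e_1\cdots e_j$. In particular, $z_g=\det A$ and all $w_i$ are even integers.

It remains to make the coefficients simple.

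- For each $j$, define $2z_j,4z_j,\dots$ by $O(\log m)$ successive doublings. In each equation of (3), the coefficient of $z_j$ is at most $2m^2+2$ in absolute value. Its binary expansion expresses that term with coefficients in $\{0,\pm1\}$.
- For each $i$, expand the entries of $c_i$ in binary and evaluate $c_iw$ by Horner's rule. This defines $O(\log m)$ variables. The first is a sum of distinct main variables, and each later one is such a sum plus twice its predecessor. Substitute the last one for $c_iw$ in (3).

The result is a simple system with $O(g\log m)$ auxiliary variables. The integer solution above contains the entries $1$ and $\det A$, so the height is at least $\det A$. ∎

### 4.3 Prescribing a ratio

We now want one auxiliary variable to be a prescribed fraction of $W$. The variables that compute it also contribute to $W$. We arrange for their contribution to telescope.

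**Lemma 7.** *Consider a simple system with $N$ variables and height $H$, in whose solution the main variables are even. Let $\rho\in[1/42,1/20]$ be a fraction with denominator at most $H$. By defining $O(\log N)$ new variables, we can obtain a system in which some auxiliary variable equals $\rho W$, where $W$ is the total demand of the new list.*

*Proof.* Let $x\in\mathbb Z^N$ be the original solution, and choose $i_0$ with $|x_{i_0}|=H$. Define the variables $H,2H,4H,\dots$ up to a value $C$ with $NH\le C<2NH$.

Let $W_0$ be the total demand of the list at this stage. Then $W_0\le4NH+8C\le12C$. The quantity $\sum|w_i|+|\sum w_i|$ is twice the absolute value of a sum of main variables, so $4$ divides $W_0$.

*Representing an integer.* Let $Z$ be an integer with $24NC\le Z\le2004NC$. Let $R\in[0,C)$ be the residue of $Z-4N\sum_ix_i$ modulo $C$. Since the entries of $x$ have greatest common divisor $1$, some integer vector $c'$ satisfies $c'\cdot x=R$.

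Subtracting $R/x_{i_0}$ from coordinate $i_0$ of $c'$ gives a vector orthogonal to $x$. That vector is a real combination of the $N-1$ rows of the original system. By subtracting integer multiples of these rows from $c'$, we may assume that the coefficients of this combination lie in $[0,1)$. Then $\|c'\|_\infty\le R/H+2N\le4N$.

Put $c=c'+4N\cdot\mathbf 1\in\{0,\dots,8N\}^N$. By the choice of $R$,
$$
Z=fC+c\cdot x
$$
for an integer $f$. Since $|c\cdot x|\le8N^2H\le8NC$, we have $16N\le f\le2012N$.

Choose $h$ with $2^h-1\le f\le2^{h+1}-2$. Then $h=O(\log N)$ and $2^h>8N$. We can therefore write
$$
f=\sum_{j=1}^h2^{h-j}f_j,\quad f_j\in\{1,2\},\qquad\quad c=\sum_{j=1}^h2^{h-j}c^{(j)},\quad c^{(j)}\in\{0,1\}^N .
$$
With the convention $v_0=0$, define the variables
$$
y_j=f_jC+c^{(j)}\cdot x,\qquad v_j=2v_{j-1}+y_j\qquad(1\le j\le h).
$$
They are nonnegative because $C\ge NH$. Moreover, $v_h=Z$, and
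$$
\sum_{j=1}^h(v_{j-1}+y_j)=\sum_{j=1}^h(v_j-v_{j-1})=Z .
$$
So these variables increase the total demand by exactly $8Z$. If $v_h$ is omitted, they increase it by exactly $4Z$.

*Choosing two integers.* Write $\rho=p'/q'$ with $q'\le H$. Choose a multiple $\lambda$ of $4$ such that $2000NC\le\lambda q'\le2004NC$. Put
$$
Y=\lambda p',\qquad Z'=\frac{\lambda q'-W_0-8Y}{4}.
$$
Both are integers. Since $\lambda q'/42\le Y\le\lambda q'/20$ and $W_0\le12C$, both lie in $[24NC,2004NC]$.

Represent $Y$ with its last variable, and represent $Z'$ without it. The total demand becomes $W=W_0+8Y+4Z'=\lambda q'$, so $Y=\rho W$. ∎

## 5 From Linear Systems to Households

### 5.1 Flexible lists

Let $L$ be a list of demands with total $W$. Let $Y>0$ and $\gamma_0\in(0,1]$. We call $L$ *$(Y,\gamma_0)$-flexible* if, for every $\gamma\in[0,\gamma_0]$, it has a uniform random set whose load is $W/2+Y$ with probability $\gamma$ and $W/2$ otherwise.

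**Lemma 8.** *Consider a simple system with $m$ main variables, $G$ auxiliary variables and height $H$, and put $N=m+G$. Let $Y>0$ be the value of an auxiliary variable in its solution. Then the list $L$ of the system is $(Y,\gamma_0)$-flexible for*
$$
\gamma_0=\frac{H}{(2N)^{G+4}\,a(m)} .
$$

*Proof.* Let $E$ be the coefficient matrix and $x$ the solution. Choose $i_0$ with $|x_{i_0}|=H$.

*Step 1: approximate solutions are close to exact ones.* Expanding along the auxiliary columns shows that every minor of $E$ is at most $(2N)^Ga(m)$ in absolute value.

The signed maximal minors of $E$ form a nonzero integer solution, which is an integer multiple of $x$. So deleting column $i_0$ leaves a square matrix $E'$ with $|\det E'|\ge H$. Put
$$
\kappa=N(2N)^Ga(m)/H\ \ge1 .
$$
Suppose that $\|E\bar y\|_\infty\le1$, and let $\lambda=\bar y_{i_0}/x_{i_0}$. The vector $\bar y-\lambda x$ vanishes at $i_0$ and has the same image under $E$ as $\bar y$. Cramer's rule for $E'$ gives
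$$
\|\bar y-\lambda x\|_\infty\le\kappa. \tag{4}
$$

*Step 2: equations are balanced partitions.* Let $d$ be the signed version of $L$. Its entries are the $w_i$, four copies of each $z_j$, and a last entry $-\sum_iw_i$. Let $\mathcal B$ be the set of $\pm1$ vectors $s$ with $s\cdot d=0$.

This set contains the vector $s^0$ that is $+1$ on the main entries and on the last entry, and $(+1,+1,-1,-1)$ on every quadruple.

Take an equation $\sum_{i\in I}w_i+\sum_j\epsilon_jz_j=0$ of the system. Change $s^0$ to $-1$ on $I$, and choose signs on quadruple $j$ that sum to $-2\epsilon_j$. The resulting vector $s$ also lies in $\mathcal B$. For any $y$ that is constant on quadruples, $(s^0-s)\cdot y$ is twice the left-hand side of the equation, evaluated at $y$.

*Step 3: the balanced partitions surround the origin.* We claim that
$$
v\cdot d=0\ \text{ and }\ \|v\|_1\le\frac1{N\kappa}\quad\Longrightarrow\quad v\in\operatorname{conv}\mathcal B. \tag{5}
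$$
Suppose not. Since $\mathcal B=-\mathcal B$, separation gives a vector $y$ with $v\cdot y>1$ and $|s\cdot y|\le1$ for all $s\in\mathcal B$.

The set $\mathcal B$ is invariant under permutations within quadruples. Exchanging two opposite signs in a rearrangement of $s^0$ shows that the entries of $y$ on a quadruple differ by at most $1$. Let $y'$ be obtained by averaging $y$ over each quadruple. Then $\|y-y'\|_\infty\le1$, and still $|s\cdot y'|\le1$ for all $s\in\mathcal B$.

By Step 2, $y'$ satisfies every equation with error at most $1$. By (4), for some $\lambda$, all entries of $y'-\lambda d$ except the last are at most $\kappa$ in absolute value. The last is at most $1+m\kappa$, because $|s^0\cdot(y'-\lambda d)|\le1$.

The vectors $y$ and $y'$ differ only on quadruples, so $\|y-\lambda d\|_\infty\le1+m\kappa\le N\kappa$. Hence $v\cdot y=v\cdot(y-\lambda d)\le1$. This contradiction proves (5).

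*Step 4: the random set.* Negate the coordinates in which $d$ is negative, in $d$ and in all vectors of $\mathcal B$. Now $d=L$, and (5) still holds. Identify a sign vector $s$ with the set of its $+1$ coordinates. The load of this set is $(W+s\cdot L)/2$.

Let $s^1$ be obtained from $s^0$ by changing one copy of $Y$ from $-1$ to $+1$. Then $s^1\cdot L=2Y$. For $\gamma\le\gamma_0$, put
$$
v=\frac{\gamma}{1-\gamma}\Big(\frac{2Y}{W}\mathbf 1-s^1\Big).
$$
We have $v\cdot L=0$. The list has at most $4N$ entries, $2Y\le W$, and $\gamma_0\le1/2$. Therefore $\|v\|_1\le16N\gamma\le1/(N\kappa)$.

By (5), $v$ is the mean of a random element of $\mathcal B$. Use that element with probability $1-\gamma$, and use $s^1$ with probability $\gamma$. The loads are as required. The mean sign vector is $(2\gamma Y/W)\mathbf 1$, so the random set is uniform. ∎

### 5.2 Completing the instance

We add two scaled copies of $F_t$ to a flexible list. The first compensates when the flexible list is switched off. The second compensates when the flexible list takes the extra load $Y$.

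**Lemma 9.** *Let $r=p/q\in[1/3,1/2]$ and $M=2^t-1\ge42$. There is a fraction $\rho\in[1/42,1/20]$, with denominator at most $42q$, that has the following property. If a list $L$ with total $W$ is $(\rho W,42/M)$-flexible, then there is a perfect instance with $|L|+24t$ households and ratio $r$.*

*Proof.* Choose integers $I$ and $J$ such that
$$
\xi=14Mr-I\in[1,2),\qquad \eta=J-12Mr\in[20,21).
$$
Put $\rho=\xi/(2\eta)$. Since $q\xi$ and $q\eta$ are integers, $\rho$ has the stated range and denominator.

Let $L$ be as in the statement, and put
$$
Y=\rho W,\qquad T_1=\frac{W}{2M},\qquad T_2=\frac YM .
$$
The instance consists of $L$, a copy of $F_t$ scaled by $T_1$, and a copy of $F_t$ scaled by $T_2$. The supply is $S=IT_1+JT_2$.

Put $\theta=2r-\xi/M\in[1/2,1)$ and $\gamma=\eta/(\theta M)\le42/M$. With probability $1-\theta$, connect nobody in $L$. Otherwise, use the random set given by flexibility with parameter $\gamma$. Then choose the loads of the two copies according to the following table.

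| Probability | Load of $L$ | Load of first copy | Load of second copy |
|---|---|---|---|
| $1-\theta$ | $0$ | $IT_1$ | $JT_2$ |
| $\theta(1-\gamma)$ | $W/2$ | $(I-M)T_1$ | $JT_2$ |
| $\theta\gamma$ | $W/2+Y$ | $(I-M)T_1$ | $(J-M)T_2$ |

The integers $I$, $I-M$, $J$ and $J-M$ all lie in $[3M,9M]$. By Lemma 4, each of these loads is realized by a uniform random set of the corresponding copy. In every row the total load is $S$.

Each of the three parts is thus scheduled by a mixture of uniform sets, which is uniform on that part. The expected loads of the parts are
$$
\theta\frac W2+\frac\eta MY=rW,\qquad (I-\theta M)T_1=r\cdot12MT_1,\qquad (J-\eta)T_2=r\cdot12MT_2 .
$$
The first equality uses $\eta Y=\xi W/2$. Each expected load is $r$ times the total demand of its part, so every household is connected with probability $r$. ∎

## 6 On the Number of Households and the Optimal $k$

We first combine the lemmas for fractions in the middle range.

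**Proposition 10.** *For all large $m$, every fraction $p/q\in[1/3,1/2]$ with $q\le m^{-10\sqrt m}a(m)$ is the ratio of a perfect instance with at most $m+O(\sqrt m\log^2m)$ households.*

*Proof.* Start with the system of Lemma 6. For large $m$ its height is at least $42q$. So Lemma 7 applies to every $\rho\in[1/42,1/20]$ with denominator at most $42q$.

The resulting system has $G=O(\sqrt m\log m)$ auxiliary variables and height at least $\frac12m^{-9\sqrt m}a(m)$. Its list has $m+4G+1$ households. By Lemma 8, the list is $(\rho W,\gamma_0)$-flexible with
$$
\log(1/\gamma_0)\le(G+4)\log(2m+2G)+9\sqrt m\log m+1=O(\sqrt m\log^2m).
$$
These bounds are uniform in $\rho$. We can therefore fix $t=O(\sqrt m\log^2m)$ first, so that $42/(2^t-1)\le\gamma_0$ for every such $\rho$. We then take the $\rho$ that Lemma 9 assigns to $p/q$ and $t$. That lemma gives a perfect instance with $m+4G+1+24t$ households. ∎

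*Proof of Theorem 1.* For the lower bound, consider an instance with $n$ households and connection time $r$. By the Fact, $p\le a(n)$, so $n\ge m$. Connecting the households one at a time shows that $r\ge1/n$. Since $r<1$, some household is disconnected at every moment, so $r\le1-1/n$. Hence $n\ge1/\min(r,1-r)$.

For the upper bound, we construct a perfect instance. Put $\bar r=\min(r,1-r)$. Its numerator is at most $p$. Let $j=\lfloor1/\bar r\rfloor-2\ge0$, and define $r_0$ by $1/r_0=1/\bar r-j$.

Then $r_0\in(1/3,1/2]$, and $r_0$ has the same numerator as $\bar r$. Its denominator is therefore less than $3a(m)$. By Lemma 3, a perfect instance of ratio $r_0$ yields one of ratio $r$ with $j$ more households. It remains to realize $r_0$.

Let $m$ be large. Put $s=\lceil20\sqrt m\log m\rceil$ and $m'=m+3s$. Then
$$
(m')^{-10\sqrt{m'}}\,a(m')\ \ge\ (m')^{-10\sqrt{m'}}\,2^s\,a(m)\ \ge\ 3a(m).
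$$
Proposition 10, applied with $m'$, realizes $r_0$ with at most $m+O(\sqrt m\log^2m)$ households.

For bounded $m$, the denominator of $r_0$ is bounded. That many equal households realize $r_0$, and we absorb this case in $C_0$.

The last assertion follows from $\log a(m)=\frac12m\log m+O(m)$. ∎

*Proof of Corollary 2.* Put $m_0=n-\lceil C_0\sqrt n\log^2(2n)\rceil-3$. The proof above realizes every fraction in $[1/3,2/3]$ with numerator at most $a(m_0)$ by a perfect instance with at most $n$ households. By Lemma 3(3), we can make the number of households exactly $n$. Also,
$$
a(m_0)\ \ge\ a(n)/n^{\,n-m_0}\ \ge\ a(n)\cdot2^{-C_1\sqrt n\log^3n}
$$
for a suitable constant $C_1$. This proves the first claim.

Now take $p=a(m_0)$ and the reduced fraction $p/(2p+1)$. Every $k$ that attains this connection time is a multiple of $p$, so $K(n)\ge a(m_0)$. The upper bound on $K(n)$ is the Fact. ∎

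## 7 Conclusion and Future Directions

For a fraction bounded away from $0$ and $1$, the size of its numerator determines, up to a lower-order term, how many households are needed to realize it as an egalitarian connection time. As a result, the bound $k\le a(n)$ for $k$-times bin-packing is tight up to a factor $2^{o(n)}$. This holds even for instances in which no supply is wasted.

Several questions remain open.

1. Can the overhead $O(\sqrt m\log^2m)$ be made polylogarithmic? It is conjectured in [3] that $K(n)\ge\det A$ for every $n\times n$ binary matrix $A$ that satisfies a coprimality condition. Our results give this inequality without that condition, but only with $O(\sqrt n\log^2n)$ additional households. They do not settle the conjecture itself.
2. When $1/\min(r,1-r)$ is comparable to $m$, the two bounds of Theorem 1 differ by a factor of up to $2+o(1)$. What is $\nu(r)$ in this range?
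3. Our instances are built for the purpose. How large is the least optimal $k$ when the demands are drawn independently from a continuous distribution?
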